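# Typical Binary Images on a Cubic Grid of Dimension $d\ge2$ Are Determined by Their Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information carried by the periodogram of one binary image with $N^d$ pixels, $d\ge 2$, is studied, where only the Fourier frequencies are used. Under an anti-concentration condition and a mild bound on the largest ordinate, the periodogram determines the image with probability tending to one, up to cyclic shift, point reflection and exchange of the phases. In particular, almost all subsets of $\mathbb Z_N^d$ are determined in this sense by their multiset of differences. The conclusion holds for digitised Boolean models whose compact grains have positive mean volume and a radius with finite moments of all orders. If the grains are also regular closed and the pixels shrink slowly, then the capacity functional, which determines the grain distribution, can be estimated consistently up to reflection from the periodogram alone.

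**Keywords** Stationary random set; periodogram; Boolean model; homometric sets; crystallographic phase retrieval; cyclotomic field

AMS 2020 *subject classification*: 60D05; 62M15; 11R18; 94A12

## 1 Introduction

The question of what can be learned about a random set from the periodogram of a single image is considered. For an array $x$ on $G=\mathbb Z_N^d$, with $n=N^d$ pixels, the periodogram at the Fourier frequencies is

$$I_x(k)=\frac1n\Big|\sum_{z\in G}x(z)\,e^{2\pi i\langle k,z\rangle/N}\Big|^2,\qquad k\in G .$$

Böhm, Heinrich and Schmidt [4] smooth the periodogram in order to estimate the spectral density of a stationary random closed set. In their Section 4.4 they also display the unsmoothed periodograms of square images of Boolean models, and suggest that the shapes of the grains might be inferred from such pictures.

The spectral density does not suffice for this, since rectangles and Poisson polygons can produce the same one; see Section 4.3. Moreover, $I_x$ consists of only about $n/2$ different numbers, and a generic real array shares them with a family of arrays of dimension about $n/2$. For binary arrays the uniqueness question is the discrete phase problem of crystallography. Exceptions have been known since Patterson [11]. Uniqueness is expected for typical arrays, see [6] and the related conjectures in [3], but we know of no proof for random arrays of positive density.

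We prove it for $d\ge2$. Put $\eta=1/(500d)$, and let $x$ be a random integer-valued array which satisfies the anti-concentration condition (3.2). For large $n$ and outside an event of probability $\exp(-n^\eta)$, the bound $\max_{k\ne0}I_x(k)\le n^\eta$ implies that every integer-valued $y$ with the same ordinates at all $k\neq0$ has the form

$$y(z)=\pm\,x(\pm z+t)+\mathrm{const};\tag{1.1}$$

see Theorem 3.2. This applies to independent pixels (Corollary 3.1). It also applies to Boolean models with compact grains of positive mean volume whose radius has all moments (Theorem 4.1). For regular closed grains and slowly shrinking pixels, the law of such a model can therefore be estimated from one periodogram, up to reflection (Corollary 4.1). This confirms the suggestion made in [4].

The proof is arithmetic. Each Fourier coefficient of $x$ is a cyclotomic integer, a point of view used by Elser [6]. A second cyclotomic integer of the same modulus is either trivially related to it or forces it into an ideal of a special kind. Such ideals are rare because the relative class number is large, and the reverse Minkowski theorem [12] bounds the probability of falling into any one of them. This leaves few choices for the phases, and a concentration argument shows that only those in (1.1) give an integer-valued array.

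The results are asymptotic and provide no efficient reconstruction algorithm. They assume that the ordinates are known to within $1/(4n)$. The case $d=1$ is not covered.

## 2 Preliminaries

We first collect some facts on lattices and cyclotomic fields. Positive constants $c,C$ depend at most on $d$, and in Section 4 also on the Boolean model. We write $e(t)=e^{2\pi it}$, $\|t\|$ for the distance from $t\in\mathbb R$ to the nearest integer, and $|\cdot|$ for the Euclidean norm.

For a lattice $L$ of rank $r$ and $Q>0$, put $\Theta_Q(L)=\sum_{w\in L}\exp(-Q^2|w|^2)$. By Poisson summation, $Q^r\Theta_Q(L)$ is nondecreasing in $Q$, and the corresponding sum over a translate of $L$ is at most $\Theta_Q(L)$. Hence, if $E$ is a subspace spanned by vectors of $L$,

$$\Theta_Q(L)\le\Theta_Q(L\cap E)\,\Theta_Q(P_{E^\perp}L),\tag{2.1}$$

where $P$ denotes orthogonal projection. The *reverse Minkowski theorem* of Regev and Stephens-Davidowitz [12] states that if all sublattices of $L$ have determinant at least 1, then $\Theta_Q(L)\le3/2$ for $Q=10\sqrt\pi\,(\log r+2)$.

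**Lemma 2.1** *Let $L$ have rank $r$ and determinant at least $\delta^r$. If a group of isometric automorphisms of $L$ acts irreducibly on $L\otimes\mathbb Q$, then*

$$\Theta_Q(L)\le\frac32\max\Big\{1,\frac{C\log(2r)}{Q\delta}\Big\}^r .$$

**Proof** We use a standard semistability argument. Among the nonzero sublattices $L'$ minimising $\det(L')^{1/\operatorname{rank}L'}$ there is a unique maximal one; see [8]. It is invariant under the group and therefore has full rank. Thus all sublattices of $L/\delta$ have determinant at least 1. Now apply the reverse Minkowski theorem and the monotonicity of $Q^r\Theta_Q$. □

Let $q$ be a large integer, $\zeta=e(1/q)$, $K=\mathbb Q(\zeta)$ and $D=[K:\mathbb Q]=\varphi(q)=q^{1-o(1)}$. The symbol $o(\cdot)$ refers to $q\to\infty$, and $\mathrm{Nm}$ is the absolute norm. Let $K^+=K\cap\mathbb R$, and let $h^-$ be the quotient of the class numbers of $K$ and $K^+$. The following results will be used.

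(a) The absolute discriminant $\Delta_q$ of $K$ satisfies $\Delta_q^{1/D}=q\prod_{p\mid q}p^{-1/(p-1)}$, for every $q\ge1$ [15, Proposition 2.7].

(b) At most one prime ideal of $K$ is ramified over $K^+$, and such an ideal is principal [15, Proposition 2.15].

(c) $h^-=q^{D/4+o(D)}$ [15, Theorem 4.20].

(d) A nonzero element of $K$ which is not a root of unity has absolute logarithmic Weil height at least $(\log5)/12$ (Amoroso and Dvornicich [1]).

Let $H$ be the image of the class group of $K^+$ in the class group of $K$. Its index is at least $h^-$. Let $\mathcal H$ be the set of nonzero ideals of $\mathbb Z[\zeta]$ whose class lies in $H$. We call $\alpha\in\mathbb Z[\zeta]$ *rigid* if every $\beta\in\mathbb Z[\zeta]$ with $\beta\bar\beta=\alpha\bar\alpha$ equals $\omega\alpha$ or $\omega\bar\alpha$ for a root of unity $\omega=\pm\zeta^j$.

**Lemma 2.2** *If $\alpha$ is not rigid, then $\alpha$ lies in an ideal $\mathfrak b\in\mathcal H$ with*

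$$5^{D/12}\le\mathrm{Nm}\,\mathfrak b\le(\mathrm{Nm}\,\alpha)^{1/2}.$$

**Proof** Clearly $\alpha\ne0$. Choose $\beta$ violating the definition. Then $\gamma_1=\beta/\alpha$ and $\gamma_2=\bar\beta/\alpha$ are not roots of unity, and $\gamma_i\bar\gamma_i=1$. Let $\mathfrak b_i$ be the denominator ideal of $\gamma_i$, so that $(\gamma_i)=\bar{\mathfrak b}_i/\mathfrak b_i$ and $\alpha\in\mathfrak b_i$. All conjugates of $\gamma_i$ have modulus 1. Its height is therefore $D^{-1}\log\mathrm{Nm}\,\mathfrak b_i$, and (d) gives the lower bound.

By Hilbert's Theorem 90, $\gamma_i=\bar\xi/\xi$ for some $\xi\in K$. Hence $\mathfrak b_i/(\xi)$ is invariant under complex conjugation. An invariant fractional ideal is the product of an ideal extended from $K^+$ and of primes ramified over $K^+$. By (b), $\mathfrak b_i\in\mathcal H$.

A prime $\mathfrak p=\bar{\mathfrak p}$ divides neither $\mathfrak b_i$. For a pair $\mathfrak p\ne\bar{\mathfrak p}$, let $a,a'$ and $b,b'$ be the valuations of $\alpha$ and of $\beta$, so that $a+a'=b+b'$. The two primes occur in $\mathfrak b_1\mathfrak b_2$ with total multiplicity

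$$|a-b|+|a-b'|=\max\{|a-a'|,|b-b'|\}\le a+a'.$$

Thus $\mathrm{Nm}\,\mathfrak b_1\,\mathrm{Nm}\,\mathfrak b_2\le\mathrm{Nm}\,\alpha$, and one of the two ideals satisfies the upper bound. □

**Lemma 2.3** *Let $A(X)$ be the number of ideals in $\mathcal H$ of norm at most $X$. For large $q$ and all $X\ge5^{D/12}$,*

$$A(X)\le X\,\min\{X,q^D\}^{-1/40}.$$

**Proof** First let $X\ge q^{4D}$. For a character $\psi$ of the class group,

$$\sum_{\mathfrak a}\psi(\mathfrak a)\,e^{-\mathrm{Nm}\,\mathfrak a/X}=\frac1{2\pi i}\int_{\mathrm{Re}\,s=2}L(s,\psi)\,\Gamma(s)\,X^s\,ds .$$

By Hecke's functional equation [10, Chapter VII], the function $\Delta_q^{s/2}((2\pi)^{-s}\Gamma(s))^{D/2}L(s,\psi)$ keeps its modulus under $(s,\psi)\mapsto(1-s,\bar\psi)$. It is entire, except for simple poles at 0 and 1 when $\psi=1$. So $L(0,\psi)=0$ for $D\ge4$. The Euler product gives $|L(3/2-it,\bar\psi)|\le3^D$, and therefore

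$$|L(-\tfrac12+it,\psi)|\le\Delta_q\,(2\pi)^{-D}(\tfrac14+t^2)^{D/2}\,3^D\le q^D(1+|t|)^D .$$

Move the line of integration to $\mathrm{Re}\,s=-1/2$. Since $|\Gamma(-1/2+it)|\le Ce^{-|t|}$, the new integral is $O(q^DD!\,X^{-1/2})=O(1)$.

The only pole crossed is $s=1$ for $\psi=1$. The residue of $L(s,1)$ there is a product of $D-1$ values at 1 of Dirichlet $L$-functions, and is thus at most $(2+\log q)^D$. Averaging over the characters trivial on $H$ and using (c), we obtain

$$A(X)\le X\,q^{-D/4+o(D)},\qquad X\ge q^{4D},\tag{2.2}$$

uniformly in $X$. This proves the lemma in that range.

Now let $5^{D/12}\le X<q^{4D}$, and let $k$ be the least integer with $X^k\ge q^{4D}$. Then $k=O(\log q)$ and $X^k<q^{8D}$. A product of $k$ ideals counted by $A(X)$ is counted by $A(X^k)$. We bound the number of ways in which one product can arise.

Prime ideals not dividing $q$ have norm greater than $q$. If $q=p^aq'$ with $p\nmid q'$, there are at most $q'$ primes above $p$, each of norm greater than $q'$. Hence at most $\sqrt q\log_2q$ prime ideals have norm at most $\sqrt q$. An ideal of norm at most $q^{8D}$ has at most $16D$ other prime factors, counted with multiplicity. The number of its ordered factorisations into $k$ ideals is thus at most

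$$k^{16D}\,(1+8D\log_2q)^{k\sqrt q\log_2q}=q^{o(D)} .$$

By (2.2), $A(X)^k\le X^kq^{-D/5}$ for large $q$. Since $q^{D/k}>X^{1/8}$, this gives $A(X)\le X^{1-1/40}$. □

## 3 Determination by the periodogram

### 3.1 Description of the model

Fix $d\ge2$ and $\eta=1/(500d)$. The sampling window is the box $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ with $n=N_1\cdots N_d$ pixels. We assume that

$$\operatorname{lcm}(N_1,\dots,N_d)\le n^{1/2+\eta}.\tag{3.1}$$

This holds for all cubes, and for all large boxes with fixed rational side ratios. For a character $\chi$ of $G$ put

$$\hat x(\chi)=\sum_{z\in G}x(z)\chi(z),\qquad I_x(\chi)=|\hat x(\chi)|^2/n .$$

Subtracting the volume fraction from $x$ affects only the ordinate at $\chi=1$.

The *trivial maps* are the maps $Tx(z)=\pm x(\pm z+t)$, with $t\in G$ and independent signs. They form a group and preserve the periodogram. An array $x\in\mathbb Z^G$ is said to be *determined by its periodogram* if every $y\in\mathbb Z^G$ with $I_y(\chi)=I_x(\chi)$ for all $\chi\ne1$ differs from some $Tx$ by a constant. For binary $x$ and $y$ this leaves cyclic shifts, the point reflection and the exchange of the phases.

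Let $x$ be a random element of $\mathbb Z^G$ such that

$$\big|\mathbb E\,e(\langle\theta,x\rangle)\big|\le\exp\Big(-n^{-\eta}\sum_{z\in G}\|\theta_z\|^2\Big)\qquad\text{for all }\theta\in\mathbb R^G.\tag{3.2}$$

Neither independence nor stationarity is assumed. Finally, consider the event

$$\mathcal B=\Big\{\max_{\chi\ne1}I_x(\chi)\le n^\eta\Big\}.$$

If $\chi$ has order $q$, then $q\le n^{1/2+\eta}$ by (3.1). Furthermore $\hat x(\chi)\in\mathbb Z[\zeta]$, and the Galois conjugates of $\hat x(\chi)$ are the numbers $\hat x(\chi^j)$ with $j$ prime to $q$. We call the set of these $\chi^j$ the *orbit* of $\chi$.

### 3.2 Rigidity of a single Fourier coefficient

**Theorem 3.1** *Assume* (3.1) *and* (3.2)*, and let $n\ge n_0(d)$. For each character $\chi$ of order $q\ge n^{3\eta}$,*

$$\mathbb P\big(\mathcal B\cap\{\hat x(\chi)\text{ is not rigid}\}\big)\le e^{-c\,\varphi(q)} .$$

**Proof** Fix an ideal $\mathfrak b$ of norm $X$. Let $\Lambda$ be its preimage under the surjection $\mathbb Z^q\to\mathbb Z[\zeta]$, $a\mapsto\sum_ja_j\zeta^j$. This lattice has index $X$ and is invariant under the cyclic shift.

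We have $\hat x(\chi)\in\mathfrak b$ if and only if $S\in\Lambda$, where $S_j$ is the sum of $x$ over the $n/q$ pixels with $\chi(z)=\zeta^j$. Let $\Lambda^*$ be the dual lattice. By (3.2),

$$\mathbb P(\hat x(\chi)\in\mathfrak b)=\frac1X\sum_{w\in\Lambda^*/\mathbb Z^q}\mathbb E\,e(\langle w,S\rangle)\le\frac{\Theta_Q(\Lambda^*)}X,\qquad Q^2=\frac{n^{1-\eta}}q\ge q^{1/2}.\tag{3.3}$$

Write $\mathbb R^q=\bigoplus_{m\mid q}E_m$, where the spectrum of the vectors in $E_m$ consists of characters of order $m$. These subspaces are rational and orthogonal, and the shift acts irreducibly on $E_m\cap\mathbb Q^q$.

The kernel of the above surjection is $\mathbb Z^q\cap E_q^\perp$, so $\Lambda\cap E_q^\perp=\mathbb Z^q\cap E_q^\perp$. By duality, $\Lambda^*$ and $\mathbb Z^q$ have the same projection onto $E_q^\perp$. This projection is contained in the orthogonal sum of the lattices $P_{E_m}\mathbb Z^q$, $m<q$. Thus (2.1) gives

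$$\Theta_Q(\Lambda^*)\le\Theta_Q(\Lambda^*\cap E_q)\prod_{m\mid q,\ m<q}\Theta_Q(P_{E_m}\mathbb Z^q),\tag{3.4}$$

and Lemma 2.1 applies to every factor.

The lattice $P_{E_m}\mathbb Z^q$ is isometric to $\mathbb Z[e(1/m)]$ with the quadratic form $q^{-1}\sum_\sigma|\sigma\beta|^2$, where $\sigma$ runs over all embeddings. We may therefore take $\delta^2=\Delta_m^{1/\varphi(m)}/q$. This is at least $1/q$, and by (a) at least $m\,q^{-1-o(1)}$, because $p^{1/(p-1)}\le2$. For large $q$ the corresponding factor is at most $3/2$ if $m\ge q^{2/3}$, and at most $2q^m$ otherwise. As $q$ has $q^{o(1)}$ divisors, the product over $m<q$ is $e^{o(D)}$.

The lattice $\Lambda^*\cap E_q$ contains the integral lattice $\mathbb Z^q\cap E_q$ with index at most $X$. So its determinant is at least $1/X$, and we obtain

$$\mathbb P(\hat x(\chi)\in\mathfrak b)\le\frac{e^{o(D)}}X\max\{1,\vartheta\}^D,\qquad\vartheta=\frac{C\,X^{1/D}\log q}Q .$$

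On $\mathcal B$ we have $\mathrm{Nm}\,\hat x(\chi)\le n^{(1+\eta)D/2}$. By Lemma 2.2, only ideals in $\mathcal H$ with

$$5^{D/12}\le X\le n^{(1+\eta)D/4}\tag{3.5}$$

need to be considered. For these, $\vartheta\le Cq^{1/2}n^{-1/4+3\eta/4}\log q\le n^{2\eta}$. If $\vartheta>1$, the first of these inequalities gives $q\ge n^{1/5}$, and $Q\ge n^{1/4-\eta}$ gives $X^{1/D}\ge n^{1/5}$. Since $10\eta\le1/100$, in all cases

$$\mathbb P(\hat x(\chi)\in\mathfrak b)\le e^{o(D)}X^{-1}\min\{X,q^D\}^{1/100}.$$

Split the range (3.5) into $O(D\log n)$ dyadic intervals. By Lemma 2.3, each of them contributes at most $e^{o(D)}(5^{D/12})^{1/100-1/40}$. The assertion follows because $D\ge n^{2\eta}$. □

### 3.3 Uniqueness of the image

Rigidity still allows a different trivial map on each orbit. We now show that these maps must agree.

Let $V_0\subset\mathbb R^G$ be the space of arrays whose spectrum consists of characters of order less than $n^{3\eta}$. For each of the remaining orbits $O$, let $V_O$ be the space of real arrays with spectrum in $O$. These spaces decompose $\mathbb R^G$ orthogonally and are invariant under the trivial maps. At most $m^d$ characters have order $m$, so for large $n$

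$$\dim V_0\le n^{3\eta(d+1)}\le n^{1/100},\qquad\dim V_O\ge n^{2\eta}.\tag{3.6}$$

A *pattern* is an orthogonal map $U$ of $\mathbb R^G$ which is the identity on $V_0$ and coincides on each $V_O$ with some trivial map $T_O$. For a trivial map $T$, let $s(U,T)$ be the total dimension of the spaces $V_O$ on which $U$ and $T$ differ. Put $s(U)=s(U,\mathrm{Id})$, and call $U$ *reduced* if $s(U)\le s(U,T)$ for all $T$.

**Lemma 3.1** *Assume* (3.2)*, and let $n\ge n_0(d)$. If $U$ is a reduced pattern with $s=s(U)\ge n^{1/4}$, then for every $u\in\mathbb R^G$*

$$\mathbb P(Ux+u\in\mathbb Z^G)\le2\exp(-c\,n^{-\eta}s).$$

**Proof** We first show that the matrix of $U$ is far from all integer matrices, that is,

$$\sum_{z,w}\|U_{zw}\|^2\ge cs.\tag{3.7}$$

For $\chi\in O$, the map $v\mapsto\hat v(\chi)$ identifies $V_O\cap\mathbb Q^G$ with $K$. A trivial map acts on $K$ as $\beta\mapsto\omega\beta$ or $\beta\mapsto\omega\bar\beta$, where $\omega$ is a root of unity. The second map has trace 0, since it anticommutes with multiplication by $\zeta-\bar\zeta$. If $\omega$ has order $m>1$, the first has trace $D\mu(m)/\varphi(m)\le D/2$, where $\mu$ is the Möbius function. Two distinct restrictions of trivial maps to $V_O$ therefore have squared Hilbert–Schmidt distance at least $D$. Hence, for every trivial $T$,

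$$|U-T|_{HS}^2\ge s(U,T)\ge s.\tag{3.8}$$

Separating the orbits on which $T_O$ involves the reflection, we can write

$$U_{zw}=u_1(z-w)+u_2(z+w),\qquad|u_1|^2+|u_2|^2=1,\qquad|\hat u_i(\chi)|\le1 .$$

Round the entries of $u_i$ to nearest integers, $u_i=m_i+r_i$, and put $R_{zw}=r_1(z-w)+r_2(z+w)$. Each $m_i$ has at most four nonzero entries, all equal to $\pm1$, so $|\hat r_i(\chi)|\le5$. Consequently

$$|R|^2_{HS}=n(|r_1|^2+|r_2|^2)+2\sum_{\chi^2=1}\hat r_1(\chi)\hat r_2(\chi)=n(|r_1|^2+|r_2|^2)+O(1).$$

If $|r_1|^2+|r_2|^2\ge1/9$, this is at least $s/9-C$. Otherwise the integer vector $(m_1,m_2)$ has length between $2/3$ and $4/3$, so it is a signed unit vector. Then $U-R$ is a trivial map, and $|R|_{HS}^2\ge s$ by (3.8).

We have $\|U_{zw}\|\ge|R_{zw}|/3$ unless $|R_{zw}|>3/4$. The latter requires both $|r_1(z-w)|>1/4$ and $|r_2(z+w)|>1/4$, which holds for at most $16^2\,2^d$ pairs $(z,w)$. This proves (3.7).

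Next let $\xi,\xi'$ be independent and uniform on $\{0,1\}^G$. For each $v\in\mathbb R^G$,

$$\mathbb 1\{v\in\mathbb Z^G\}\le|\mathbb E\,e(\langle\xi,v\rangle)|^2=\mathbb E\,e(\langle\xi-\xi',v\rangle).$$

Insert $v=Ux+u$, and apply (3.2) with $\theta=U^\top(\xi-\xi')$. Put $B=U^\top-\mathrm{Id}$. Since $\sin^2\pi t\le\pi^2\|t\|^2$,

$$\mathbb P(Ux+u\in\mathbb Z^G)\le\mathbb E\exp(-n^{-\eta}F/\pi^2),\qquad F=\sum_z\sin^2\big(\pi(B(\xi-\xi'))_z\big).\tag{3.9}$$

Fix $\xi'$ and regard $F$ as a function of $\xi$. Using $|\cos\pi t|\le e^{-2\|t\|^2}$, the bound $\sum_w\|B_{zw}\|^2\le1$ and (3.7), we get

$$\mathbb EF\ge\frac12\sum_z\Big(1-\prod_w|\cos\pi B_{zw}|\Big)\ge c_1s,\qquad c_1=c_1(d)>0 .$$

The matrix $B$ has operator norm at most 2 and rank at most $s$. Its columns $B_w$ thus satisfy $\sum_w|B_w|^4\le16s$. Let $\xi^w$ be $\xi$ with the bit $w$ flipped. By Taylor's formula,

$$|F(\xi^w)-F(\xi)|\le|\langle g,B_w\rangle|+\pi^2|B_w|^2,\qquad g_z=\pi\sin\big(2\pi(B(\xi-\xi'))_z\big),$$

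where $|g|^2\le4\pi^2F(\xi)$. It follows that $\sum_w(F(\xi^w)-F(\xi))^2\le C(F(\xi)+s)$. Therefore $\Phi=\sqrt{F+s}$ satisfies

$$\sum_w(\Phi(\xi^w)-\Phi(\xi))^2\le C\qquad\text{for all }\xi .$$

A function on the discrete cube with this property obeys $\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2e^{-t^2/C}$; see [5, Theorem 5.3]. In particular its variance is bounded, so $(\mathbb E\Phi)^2\ge(1+c_1)s-C$. Hence $\mathbb P(F\le c_1s/2)\le e^{-cs}$, and (3.9) completes the proof. □

**Theorem 3.2** *Let $d\ge2$ and $\eta=1/(500d)$. Let the box $G$ satisfy* (3.1)*, and let the random array $x\in\mathbb Z^G$ satisfy* (3.2)*. Then, for $n\ge n_0(d)$,*

$$\mathbb P\Big(\max_{\chi\ne1}I_x(\chi)\le n^\eta\ \text{ and $x$ is not determined by its periodogram}\Big)\le\exp(-n^\eta).$$

**Proof** We work on $\mathcal B$. By Theorem 3.1, after discarding an event of probability at most $n\exp(-cn^{2\eta})$, all $\hat x(\chi)$ with $\chi$ of order at least $n^{3\eta}$ are rigid.

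Let $y\in\mathbb Z^G$ have the same ordinates as $x$ at all $\chi\neq1$. Choose one character $\chi$ in each orbit $O$. Rigidity gives a trivial map $T_O$ with $\hat y(\chi)=\widehat{T_Ox}(\chi)$. By Galois conjugation this holds on all of $O$. The maps $T_O$ define a pattern $U$. Replacing $y$ by $T^{-1}y$ and each $T_O$ by $T^{-1}T_O$, where $T$ minimises $s(U,T)$, we may assume that $U$ is reduced. After adding an integer constant to $y$, we may also assume that $0\le\sum_z(y(z)-x(z))<n$. Then

$$y=Ux+u,\qquad u=P_{V_0}(y-x).$$

We count the possible pairs $(U,u)$. For $\chi\ne1$, the number $\hat y(\chi)-\hat x(\chi)$ is a cyclotomic integer all of whose conjugates have modulus at most $2n$. Distinct algebraic integers differ by at least 1 in some embedding. Hence $u$ belongs to a deterministic set with at most $(9n)^{\dim V_0}$ elements. By (3.6), there are at most $(5n^2)^{sn^{-2\eta}}$ patterns with $s(U)=s$.

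By Lemma 3.1, the probability that $Ux+u\in\mathbb Z^G$ for some such pair, with $U$ reduced and $s(U)\ge n^{1/4}$, is at most

$$\sum_{s\ge n^{1/4}}(9n)^{n^{1/100}}(5n^2)^{sn^{-2\eta}}\cdot2\exp(-cn^{-\eta}s)\le\exp(-n^{1/5}).$$

We discard this event as well. The two discarded events do not depend on $y$, and their total probability is at most $\exp(-n^\eta)$.

Now $s(U)<n^{1/4}$. Thus the spectrum of $v=y-x$ lies in a set of at most $2n^{1/4}$ characters, which includes $\chi=1$. Let $\bar v$ be the mean of $v$. On $\mathcal B$, Parseval's identity gives $|v-\bar v|^2\le8n^{1/4+\eta}$. If $j$ is an integer nearest to $\bar v$, then $v'=v-j$ has at most $32n^{1/4+\eta}$ nonzero entries. By Fourier inversion,

$$\max|v'|\le n^{-1}\cdot2n^{1/4}\cdot32n^{1/4+\eta}\max|v'| .$$

For large $n$ this forces $v'=0$, so $y-x$ is constant. □

### 3.4 Further related results

Two subsets of $G$ are called *homometric* if they have the same multiset of differences. This is equivalent to equality of the periodograms of their indicators.

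**Corollary 3.1** *Let $d\geq 2$, assume* (3.1)*, and let $n\ge n_0(d)$ and $n^{1-\eta}\le k\le n-n^{1-\eta}$. For all but a fraction $\exp(-n^\eta/2)$ of the $k$-element sets $A\subset G$, every set homometric to $A$ is a translate of $\pm A$ or, when $k=n/2$, of $\pm(G\setminus A)$.*

**Proof** Let the $x(z)$ be independent Bernoulli variables with mean $p=k/n$. Then

$$|\mathbb E\,e(tx(z))|^2=1-4p(1-p)\sin^2\pi t\le1-16p(1-p)\|t\|^2,\tag{3.10}$$

which implies (3.2). Hoeffding's inequality gives $\mathbb P(\mathcal B^c)\le4n\exp(-n^\eta)$. The event $\sum_zx(z)=k$ has probability at least $1/(n+1)$, and conditioning on it yields the assertion. □

Exact values of the ordinates are not needed. For $x,y\in\mathbb Z^G$ and $h\in G$, the sum $\sum_{\chi\ne1}(I_x(\chi)-I_y(\chi))(\chi(h)-1)$ is an integer, being a combination of cyclic autocorrelations. If $|I_x-I_y|\le1/(2n)$ at all $\chi\ne1$, this integer vanishes for every $h$, and then $I_x=I_y$ at all $\chi\neq1$. So it suffices to observe each ordinate with error at most $1/(4n)$.

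Earlier uniqueness theorems use more data or sparser arrays. When the Fourier modulus is known at all real frequencies, generic arrays in dimension $d\ge2$ are determined because their generating polynomials are irreducible [9]. The results on convex bodies in [2] and on unions of intervals in [16] also use all real frequencies. At the Fourier frequencies alone, the algebraic structure of homometric pairs is studied in [13], and sparse signals without repeated differences are treated in [7]. Our argument needs each Fourier coefficient to involve many more pixels than the degree of its field. This is the role of (3.1), which excludes $d=1$ and boxes with pairwise coprime sides.

## 4 Application to the Boolean model

### 4.1 Determination of the digitised sample

Let $\Xi=\bigcup_i(M_i+Y_i)$ be a stationary Boolean model in $\mathbb R^d$ with intensity $\lambda>0$ and non-empty compact typical grain $M_0$. Write $|M_0|$ for its volume and $r(M_0)=\sup\{|z|:z\in M_0\}$. Suppose that

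$$\mathbb E|M_0|>0,\qquad\mathbb E\,r(M_0)^k<\infty\quad\text{for all }k.\tag{4.1}$$

This covers the discs, rectangles and Poisson polygons of [4]. The image is $x(z)=\mathbb 1_\Xi(az)$, $z\in\{0,\dots,N-1\}^d$. The pixel size $a=a_N$ may be fixed or variable, subject to

$$(\log N)^{-1/(3d)}\le a_N\le1 .\tag{4.2}$$

**Theorem 4.1** *Let $d\ge2$, and assume* (4.1) *and* (4.2)*. For every $k$, the image $x$ is determined by its periodogram with probability $1-O(N^{-k})$.*

**Proof** Put $R=n^{\eta/(4d)}$, delete all grains with $r(M_i)>aR$, and let $x'$ be the resulting image. By (4.1),

$$\mathbb P(x\ne x')\le\lambda\,\mathbb E\big[(N+2r(M_0))^d;\ r(M_0)>aR\big]=O(N^{-k})$$

for every $k$. We verify the conditions of Theorem 3.2 for $x'$.

The non-empty pixel sets $\{z\in\mathbb Z^d:az\in M_i+Y_i\}$ of the retained grains form a Poisson process on the finite subsets of $\mathbb Z^d$ of diameter at most $2R$. Its intensities $\nu(A)$ are translation invariant, and different sets are present independently. Put $\ell=\lceil5R\rceil$. Pixels in one residue class modulo $\ell\mathbb Z^d$ are then independent. Since $\mathbb E\hat{x}'(\chi)=0$ for $\chi\ne1$, Hoeffding's inequality in each of the $\ell^d=O(n^{\eta/4})$ classes gives $\mathbb P(\mathcal B^c)\le\exp(-cn^{\eta/2})$ for $x'$.

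Choose $\rho$ with $\mathbb E[|M_0|;r(M_0)\le\rho]>0$. The mean number of grains with $r(M_i)\le\rho$ covering the origin is a positive constant. These grains have at most $\exp(Ca^{-d})$ possible pixel sets. For large $N$ there is thus a set $A$ with

$$\operatorname{diam}A\le2\rho/a\le R,\qquad\#A\le Ca^{-d},\qquad\exp(-Ca^{-d})\le\nu(A)\le\lambda\mathbb E|M_0| .$$

Translate $A$ so that its lexicographically largest point is 0.

Let $b_z$ indicate the presence of $A+z$. Let $\mathcal E_z$ be the event that all sets $A+z+w$, $w\in A\setminus\{0\}$, are present, and that no set containing $z$ is present, except possibly $A+z$. None of the sets $A+z+w$ contains $z$, because $-w\notin A$. Hence, by (4.2),

$$\mathbb P(\mathcal E_z)\ge e^{-\lambda\mathbb E|M_0|}(1-e^{-\nu(A)})^{\#A}\ge\exp(-Ca^{-2d})=n^{-o(1)} .$$

On $\mathcal E_z$ we have $x'(z)=b_z$, and no other pixel depends on $b_z$.

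Let $z$ range over the pixels of one residue class $S$. The balls of radius $2R$ around these pixels are disjoint, so all the $\mathcal E_z$ and $b_z$ are independent. Condition on everything except the bits $b_z$ for which $\mathcal E_z$ occurs. Using (3.10), we find

$$|\mathbb E\,e(\langle\theta,x'\rangle)|\le\prod_{z\in S}\Big(1-\mathbb P(\mathcal E_z)\big(1-|\mathbb E\,e(\theta_zb_z)|\big)\Big)\le\exp\Big(-n^{-o(1)}\sum_{z\in S}\|\theta_z\|^2\Big).$$

Some class carries at least a fraction $\ell^{-d}\ge cn^{-\eta/4}$ of $\sum_z\|\theta_z\|^2$. This proves (3.2) for $x'$ and large $N$. □

### 4.2 Estimation of the capacity functional

For bounded open $B\subset\mathbb R^d$, put $T_\Xi(B)=\mathbb P(\Xi\cap B\ne\emptyset)$. The quantity $-\log(1-T_\Xi(B))$ is the mean number of particles $M_i+Y_i$ hitting $B$. Thus $T_\Xi$ determines the intensity measure of the particle process, and with it $\lambda$ and the distribution of the grain modulo translations; see [14].

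Given all ordinates of $I_x$, including $I_x(1)$, let $\tilde x$ be the first binary array, in some fixed order, with this periodogram. With cyclic addition on $G$, define

$$\widehat T_N(B)=\frac1n\,\#\{z\in G:\ \tilde x(z+w)=1\text{ for some }w\in\mathbb Z^d\text{ with }aw\in B\}.$$

This estimator is a function of the periodogram alone.

**Corollary 4.1** *In addition to the assumptions of Theorem 4.1, let $a_N\to0$ and let $M_0$ be almost surely the closure of its interior. Then there are random signs $\varepsilon_N$ such that, for every bounded open $B$,*

$$\widehat T_N(\varepsilon_NB)\longrightarrow T_\Xi(B)\quad\text{in probability}.$$

*If $\Xi$ and $-\Xi$ have the same law, as in the planar isotropic case, one can take $\varepsilon_N=1$.*

**Proof** The ordinate $I_x(1)$ fixes the number of black pixels. It therefore excludes an exchange of the phases unless $\sum_zx(z)=n/2$. By (3.2),

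$$\mathbb P\Big(\sum_zx'(z)=n/2\Big)\le\int_0^1\exp(-n^{1-\eta}\|t\|^2)\,dt\longrightarrow0 .$$

By Theorem 4.1, with probability tending to one we have $\tilde x(z)=x(\varepsilon_Nz+t)$ for some sign $\varepsilon_N$ and some $t$. Then $\widehat T_N(\varepsilon_NB)$ equals the frequency for $B$ computed from $x$ itself.

Cyclic wrapping affects a fraction $O(1/(aN))$ of the terms of this frequency. After the truncation in the preceding proof, the other terms have dependence range $O(R)$ and mean $\mathbb P(\Xi\cap B\cap a\mathbb Z^d\ne\emptyset)+o(1)$. So the variance tends to zero. The mean tends to $T_\Xi(B)$, because $\Xi\cap B$ contains a ball whenever it is non-empty. The last assertion follows by applying this to $B$ and $-B$. □

### 4.3 Example

The covariance of a planar isotropic Boolean model depends only on $\lambda\gamma(r)$, where $\gamma(r)=\mathbb E|M_0\cap(M_0+h)|$ for $|h|=r$; see formula (4.3) of [4]. We construct two models for which these functions coincide.

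**Uniformly oriented rectangles.** Let the side lengths be independent standard exponential variables. Before rotation, the mean overlap at lag $h$ is $e^{-|h_1|-|h_2|}$. Hence

$$\lambda\gamma(r)=\frac\lambda{2\pi}\int_0^{2\pi}e^{-r\rho(\phi)}\,d\phi,\qquad\rho(\phi)=|\cos\phi|+|\sin\phi| .\tag{4.3}$$

**Poisson polygons.** A Poisson polygon with parameter $\rho$ has $\gamma(r)=4e^{-\rho r}/(\pi\rho^2)$; see formula (4.4) of [4]. Superpose Poisson polygons with parameter $\rho(\phi)$ and intensity $\lambda\rho(\phi)^2\,d\phi/8$, for $0\le\phi<2\pi$. This again gives the right-hand side of (4.3).

The two models have the same area fraction and the same spectral density. Their expected periodograms agree for every window and every pixel size, and the kernel estimator of [4] has the same limit for both. However, their grain distributions differ, so their capacity functionals differ at some bounded open set $B$. If $a_N\to0$ subject to (4.2), Corollary 4.1 shows that $\widehat T_N(B)$ tells them apart from one periodogram, with error probabilities tending to zero.

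## References

[1] Amoroso, F. and Dvornicich, R. (2000) A lower bound for the height in abelian extensions. *J. Number Theory* **80**, 260–272.

[2] Averkov, G. and Bianchi, G. (2009) Confirmation of Matheron's conjecture on the covariogram of a planar convex body. *J. Eur. Math. Soc.* **11**, 1187–1202.

[3] Bendory, T. and Edidin, D. (2020) Toward a mathematical theory of the crystallographic phase retrieval problem. *SIAM J. Math. Data Sci.* **2**, 809–839.

[4] Böhm, S., Heinrich, L., and Schmidt, V. (2002) Kernel estimation of the spectral density of stationary random closed sets. Preprint, Universities of Ulm and Augsburg.

[5] Boucheron, S., Lugosi, G., and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press, Oxford.

[6] Elser, V. (2018) The complexity of bit retrieval. *IEEE Trans. Inform. Theory* **64**, 412–428.

[7] Ghosh, S. and Rigollet, P. (2023) Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. *Found. Comput. Math.* **23**, 1851–1898.

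[8] Grayson, D.R. (1984) Reduction theory using semistability. *Comment. Math. Helv.* **59**, 600–634.

[9] Hayes, M.H. (1982) The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.* **30**, 140–154.

[10] Neukirch, J. (1999) *Algebraic Number Theory*. Springer, Berlin.

[11] Patterson, A.L. (1944) Ambiguities in the X-ray analysis of crystal structures. *Phys. Rev.* **65**, 195–201.

[12] Regev, O. and Stephens-Davidowitz, N. (2024) A reverse Minkowski theorem. *Ann. of Math.* **199**, 1–49.

[13] Rosenblatt, J. (1984) Phase retrieval. *Comm. Math. Phys.* **95**, 317–343.

[14] Schneider, R. and Weil, W. (2008) *Stochastic and Integral Geometry*. Springer, Berlin.

[15] Washington, L.C. (1997) *Introduction to Cyclotomic Fields*. Springer, New York (2nd ed.).

[16] Xia, Y. and Xu, Z. (2026) Fourier phase retrieval for finite unions of intervals. Preprint, arXiv:2606.19855.
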